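# A short proof of support stability for the sparse-group Beurling-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse-group Beurling-Lasso estimates the parameters and the vector-valued weights of a nonlinear mixture without a grid. Poon and Golbabaee derived its support stability from a nondegenerate precertificate by means of a quantitative implicit function theorem. We give a short proof which replaces that construction by one inequality for the residual and one matrix factorisation. It also enlarges the admissible range of the regularisation parameter from order $c_{\min}^2/c_{\max}$ to order $c_{\min}$, where $c_{\min}$ and $c_{\max}$ are the extreme amplitudes. In one borderline case the curvature condition needs a convention, and we show by example that the theorem fails without it.

## 1 Introduction

In multicompartment imaging [2], $v$ signals are modelled as nonnegative mixtures of the same $k$ responses of a nonlinear function $\varphi:\mathcal T\subset\mathbb R^d\to\mathbb R^L$. The data are

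$$X=\sum_{s=1}^k\varphi(\theta_s^*)(C_s^*)^\top+W\in\mathbb R^{L\times v},$$

where $W$ is noise. The number $k$, the distinct parameters $\theta_s^*$ and the weights $C_s^*\in\mathbb R_+^v\setminus\{0\}$ are unknown. The model is linear in the measure $\mathbf m^*=\sum_sC_s^*\delta_{\theta_s^*}$, since

$$X=\Phi\mathbf m^*+W,\qquad\text{where}\qquad \Phi\mathbf m\overset{\text{def.}}{=}\int\varphi(\theta)\,\mathrm d\mathbf m(\theta)^\top .$$

Poon and Golbabaee [1] estimate $\mathbf m^*$ by a convex program over measures. Their main theorem gives conditions under which the solution is unique, has exactly $k$ spikes, and has error proportional to the regularisation parameter. Their proof constructs a candidate with $k$ spikes and then checks that it is optimal.

In this note we start from an arbitrary solution. Its rescaled residual is close to the matrix defining the precertificate, uniformly in the amplitudes. This leaves room for at most one spike near each $\theta_s^*$, and linear algebra does the rest.

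## 2 The sparse-group Beurling-Lasso

Fix $\beta\in(0,1]$, and put $\lambda_1=1-\beta$ and $\lambda_2=\beta\sqrt v$. Let $|\mathbf m|_p$ be the variation of $\mathbf m$ for the $\ell_p$ norm of $\mathbb R^v$. For $\alpha>0$, the problem of [1] is

$$\min_{\mathbf m\in\mathcal M_+(\mathcal T;\mathbb R^v)}\ \frac12\|\Phi\mathbf m-X\|_F^2+\alpha\|\mathbf m\|_\beta,\qquad \|\mathbf m\|_\beta\overset{\text{def.}}{=}\lambda_1|\mathbf m|_1(\mathcal T)+\lambda_2|\mathbf m|_2(\mathcal T).\tag{$\mathcal P_\alpha(X)$}$$

We make the usual standing assumptions, which [1] leaves implicit: $\mathcal T$ is compact, the $\theta_s^*$ are interior points, and $\varphi$ is continuous on $\mathcal T$ and $\mathcal C^2$ near the $\theta_s^*$. Remark 2 covers noncompact domains. The model $(\mathcal T,\varphi,\beta,v)$ is fixed throughout.

### 2.1 Main result

Write $c_s=\|C_s^*\|_2$ for the amplitudes, and $c_{\min}$, $c_{\max}$ for their extremes. Let $S_s=C_s^*/c_s$ be the sign pattern and $I_s=\operatorname{Supp}(C_s^*)$. With $\mathbb J_\varphi$ the Jacobian of $\varphi$, set

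$$M^*\overset{\text{def.}}{=}\begin{bmatrix}\varphi(\theta_1^*)&\cdots&\varphi(\theta_k^*)&\mathbb J_\varphi(\theta_1^*)&\cdots&\mathbb J_\varphi(\theta_k^*)\end{bmatrix}.$$

To each $Q\in\mathbb R^{L\times v}$ we associate the functions

$$g_Q(\theta)\overset{\text{def.}}{=}\frac{Q^\top\varphi(\theta)-\lambda_1\mathbf 1}{\lambda_2},\qquad \eta_Q(\theta)\overset{\text{def.}}{=}\|g_Q(\theta)_+\|_2^2 .$$

Let $Q_V$ be the solution of least Frobenius norm of the linear system

$$[g_Q(\theta_s^*)]_{I_s}=[S_s]_{I_s},\qquad \nabla\langle g_Q,S_s\rangle(\theta_s^*)=0,\qquad s\in[k].\tag{1}$$

Given the first equation, the second is equivalent to $\nabla\|[g_Q]_{I_s}\|_2^2(\theta_s^*)=0$, which is the form used in [1]. The system is solvable when $M^*$ has full column rank, because $(M^*)^\top Q$ can then be prescribed freely. We abbreviate $g_V=g_{Q_V}$ and $\eta_V=\eta_{Q_V}$, and let $A_s=\{i: g_V(\theta_s^*)_i\geqslant0\}$.

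**Definition 1.** *The vanishing derivatives precertificate $\eta_V$ is nondegenerate if*

*(i) (non-saturation) $\eta_V<1$ on $\mathcal T\setminus\{\theta_1^*,\dots,\theta_k^*\}$;*

*(ii) (curvature) for each $s$, its Hessian at $\theta_s^*$, computed term by term as $H_s\overset{\text{def.}}{=}\sum_{i\in A_s}\nabla^2(g_{V,i}^2)(\theta_s^*)$, is negative definite.*

*Remark 1.* In [1], condition (ii) is written $\nabla^2\eta_V(\theta_s^*)\prec0$. The two conditions coincide whenever the summands $(g_{V,i})_+^2$ of $\eta_V$ are twice differentiable at $\theta_s^*$. For a summand with $g_{V,i}(\theta_s^*)\neq0$ there is nothing to check. If $g_{V,i}(\theta_s^*)=0$, the summand is twice differentiable exactly when $\nabla g_{V,i}(\theta_s^*)=0$, and then both it and $g_{V,i}^2$ have zero Hessian.

In the remaining case, a coordinate of $g_V$ crosses zero with nonzero gradient exactly at a spike. This case is not discussed in [1], and $\eta_V$ then has a Hessian only if the singularities of several summands cancel. Our convention gives $t\mapsto t_+^2$ the second derivative $2$ at $t=0$. Section 4 shows that the theorem is false if a Hessian obtained by cancellation is used instead.

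**Theorem 1.** *Suppose that $M^*$ has full column rank and that $\eta_V$ is nondegenerate. There are constants $\rho_1,\rho_2,\rho_3>0$, depending only on $\{\varphi(\theta_s^*),\mathbb J_\varphi(\theta_s^*),S_s\}_{s\in[k]}$, with the following property. If $X=\Phi\mathbf m^*+W$ with*

$$\|W\|_F\leqslant\varepsilon,\qquad \varepsilon/\alpha\leqslant\rho_1,\qquad 0<\alpha\leqslant\rho_2\,c_{\min},$$

*then $(\mathcal P_\alpha(X))$ has a unique solution. This solution is $\sum_{s=1}^kC_s\delta_{\theta_s}$, with distinct $\theta_s$ and nonzero $C_s$, and the matrices $C=(C_s)_s$ and $\Theta=(\theta_s)_s$ satisfy*

$$\|C-C^*\|_F+c_{\min}\|\Theta-\Theta^*\|_F\leqslant\rho_3\alpha.\tag{2}$$

*One may take $\rho_3=3(2+\|Q_V\|_F)/\sigma$, where $\sigma$ is the smallest singular value of $M^*$.*

Since $c_{\min}^2/c_{\max}\leqslant c_{\min}$, this contains the range $\alpha\leqslant\rho_2c_{\min}^2/c_{\max}$ of [1, Theorem 1]. As in [1], the constants $\rho_1,\rho_2$ refer to the fixed model and are not given explicitly.

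### 2.2 Links to previous works

The certificate approach to support stability is due to Duval and Peyré [3]. For scalar measures, they show that the dual solutions converge to the one of minimal norm, isolate the spikes by curvature, and obtain a rate from the implicit function theorem. The dependence of their thresholds on the amplitudes is unspecified.

Denoyelle, Duval and Peyré [4] made the implicit function argument quantitative, and quantitative arguments of this kind underlie [5] and [1]. In [1], this requires a continuation argument, the Jacobian of the optimality system, bounds on its inverse, and second-order expansions to verify the candidate. None of these steps is needed here. Carioni and Del Grande [6, 7] developed a general theory which covers the group Beurling-Lasso, but it gives neither the rate (2) nor the scaling in the amplitudes.

Several of our ingredients are borrowed. Lemma 1 is the standard optimality condition [8, 1]. The concavity argument of Lemma 2 comes from [3] and appears in [1, Proposition 2]; we add the treatment of vanishing coordinates. Lemma 3 combines the symmetric Bregman distance, familiar from error estimates [9, 10], with the minimal norm argument of [3, Proposition 1]. Deducing a linear rate from injectivity on the support is classical for the Lasso [11].

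The simplification comes from arranging these tools so that the amplitudes drop out. They enter inequality (6) only through $c_{\min}/\alpha$, and they do not enter the matrix $M(\Theta)$ in (8) at all. Ordinary continuity and compactness then give the uniformity for which the quantitative implicit function theorem was used. No result of the works above is assumed in the proof.

## 3 Proof of Theorem 1

### 3.1 Notations

Matrices carry the Frobenius inner product, and $\mathcal B(\theta,r)$ is an open ball. We call $Q$ *feasible* if $\eta_Q\leqslant1$ on $\mathcal T$. For feasible $Q$ and a unit vector $u\geqslant0$, the Cauchy–Schwarz inequality gives

$$\langle g_Q(\theta),u\rangle\leqslant\langle g_Q(\theta)_+,u\rangle\leqslant1,\qquad\text{and}\qquad\langle g_Q(\theta),u\rangle=1\iff g_Q(\theta)_+=u.\tag{3}$$

A nonnegative measure $\mathbf n$ has a polar decomposition $\mathrm d\mathbf n=u\,\mathrm d|\mathbf n|_2$, where $u(\theta)\geqslant0$ is a unit vector. Since $|\mathbf n|_1(\mathcal T)=\int\langle\mathbf 1,u\rangle\,\mathrm d|\mathbf n|_2$, we have

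$$D_Q(\mathbf n)\overset{\text{def.}}{=}\|\mathbf n\|_\beta-\langle Q,\Phi\mathbf n\rangle=\lambda_2\int\big(1-\langle g_Q,u\rangle\big)\,\mathrm d|\mathbf n|_2.\tag{4}$$

For feasible $Q$, it follows that $D_Q(\mathbf n)\geqslant0$, with equality if and only if $u=(g_Q)_+$ holds $|\mathbf n|_2$-almost everywhere. In that case $\mathbf n$ is concentrated on $\{\eta_Q=1\}$.

**Outline of this section.** Section 3.2 characterises solutions by their residual $Q$. Section 3.3 describes $\eta_Q$ for $Q$ near $Q_V$, and Section 3.4 shows that the residual is near $Q_V$. Section 3.5 completes the proof.

### 3.2 Duality

**Lemma 1.** *A measure $\mathbf m\geqslant0$ solves $(\mathcal P_\alpha(X))$ if and only if its residual $Q=(X-\Phi\mathbf m)/\alpha$ is feasible and $D_Q(\mathbf m)=0$. Solutions exist, and they all have the same residual.*

*Proof.* The objective $E$ is weak-\* lower semicontinuous and has bounded sublevel sets, so the Banach–Alaoglu theorem gives a minimiser. By strict convexity of $\|\cdot\|_F^2$, all minimisers have the same image under $\Phi$.

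Expanding the square gives, for all $\mathbf n\geqslant0$,

$$E(\mathbf n)-E(\mathbf m)=\tfrac12\|\Phi(\mathbf n-\mathbf m)\|_F^2+\alpha\big(D_Q(\mathbf n)-D_Q(\mathbf m)\big).$$

This proves sufficiency.

Conversely, let $\mathbf m$ be a solution. Take $\mathbf n=\mathbf m+tu\delta_\theta$ with $u\geqslant0$ a unit vector. The triangle inequality gives $D_Q(\mathbf n)-D_Q(\mathbf m)\leqslant t\lambda_2(1-\langle g_Q(\theta),u\rangle)$, so letting $t\downarrow0$ yields $\langle g_Q(\theta),u\rangle\leqslant1$. Choosing $u$ along $g_Q(\theta)_+$, when this is nonzero, shows that $Q$ is feasible. Taking $\mathbf n=(1-t)\mathbf m$ and $t\downarrow0$ gives $D_Q(\mathbf m)\leqslant0$, hence $D_Q(\mathbf m)=0$. $\square$

### 3.3 Support stability

**Lemma 2.** *For every sufficiently small $r>0$ there is $\kappa\in(0,1]$ such that, whenever $\|Q-Q_V\|_F<\kappa$, the function $\eta_Q$ is strictly concave on each $\mathcal B(\theta_s^*,r)$ and is less than $1$ outside these balls.*

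*Proof.* Fix $s$, and for $z\in\mathbb R^{A_s}$ let $p_{Q,z}(\theta)=\|[g_Q(\theta)]_{A_s}+z\|_2^2$. The Hessian $\nabla^2p_{Q,z}(\theta)$ is continuous in $(\theta,Q,z)$ and equals $H_s$ at $(\theta_s^*,Q_V,0)$. It is therefore negative definite when each variable is within some $\gamma>0$ of this point.

For $(\theta,Q)$ close enough to $(\theta_s^*,Q_V)$, the coordinates of $g_Q(\theta)$ outside $A_s$ are negative, and the negative part of $[g_Q(\theta)]_{A_s}$ has norm at most $\gamma$. Now $t_+^2=\min_{y\geqslant0}(t+y)^2$, with the minimum attained at the negative part of $t$. Hence

$$\eta_Q(\theta)=\min\{p_{Q,z}(\theta):z\geqslant0,\ \|z\|_2\leqslant\gamma\}.$$

An attained pointwise minimum of strictly concave functions is strictly concave. This proves the first claim for all small $r$ and $\kappa$.

Fix such an $r$. By non-saturation and compactness, $\eta_V$ is bounded away from $1$ outside the balls. Since $\eta_Q\to\eta_V$ uniformly as $Q\to Q_V$, decreasing $\kappa$ gives the second claim. $\square$

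### 3.4 Convergence to the precertificate

**Lemma 3.** *For every $\kappa>0$ there is $\rho\in(0,1]$, independent of the amplitudes $c_s$, such that the residual $Q$ of the solutions satisfies $\|Q-Q_V\|_F<\kappa$ whenever $\|W\|_F\leqslant\rho\alpha$ and $\alpha\leqslant\rho c_{\min}$.*

*Proof.* The matrix $Q_V$ is feasible by non-saturation and continuity, and $D_{Q_V}(\mathbf m^*)=0$ by (1) and (4). Let $\mathbf m$ be a solution, so that $D_Q(\mathbf m)=0$ and

$$\Phi(\mathbf m-\mathbf m^*)=W-\alpha Q.\tag{5}$$

Put $h(Q)=\lambda_2\sum_s\big(1-\langle g_Q(\theta_s^*),S_s\rangle\big)$. Each term of this sum is nonnegative when $Q$ is feasible. By (4),

$$\langle Q-Q_V,\Phi(\mathbf m-\mathbf m^*)\rangle=D_Q(\mathbf m^*)+D_{Q_V}(\mathbf m)\geqslant D_Q(\mathbf m^*)\geqslant c_{\min}h(Q).$$

Substituting (5) and dividing by $\alpha$, we obtain

$$\langle Q-Q_V,Q\rangle+\frac{c_{\min}}{\alpha}\,h(Q)\leqslant\frac{\|W\|_F}{\alpha}\,\|Q-Q_V\|_F.\tag{6}$$

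Thus $Q$ belongs to the set

$$\mathcal K_\rho\overset{\text{def.}}{=}\big\{P\text{ feasible}:\ \langle P-Q_V,P\rangle+\rho^{-1}h(P)\leqslant\rho\|P-Q_V\|_F\big\},\tag{7}$$

whose definition does not involve the amplitudes. These sets are closed and decrease as $\rho\downarrow0$. They are bounded, because dropping $h$ from (7) gives $\|P-Q_V\|_F\leqslant\|Q_V\|_F+\rho$.

Suppose that $P$ lies in every $\mathcal K_\rho$. Letting $\rho\downarrow0$ gives $h(P)=0$ and $\langle P-Q_V,P\rangle\leqslant0$. By (3), the first relation implies that $g_P(\theta_s^*)_+=S_s$ and that $\langle g_P,S_s\rangle$ attains its maximum at the interior point $\theta_s^*$. So $P$ solves (1). The second relation implies $\|P\|_F\leqslant\|Q_V\|_F$. Since (1) has a unique solution of least norm, $P=Q_V$.

The nested compact sets $\mathcal K_\rho\cap\{\|P-Q_V\|_F\geqslant\kappa\}$ therefore have empty intersection, and so they are empty for small $\rho$. $\square$

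### 3.5 Uniqueness and the error bound

*Proof of Theorem 1.* For $\Theta$ near $\Theta^*$, define

$$M(\Theta)\overset{\text{def.}}{=}\begin{bmatrix}\varphi(\theta_1)&\cdots&\varphi(\theta_k)&\bar J_1&\cdots&\bar J_k\end{bmatrix},\qquad \bar J_s\overset{\text{def.}}{=}\int_0^1\mathbb J_\varphi\big(\theta_s^*+t(\theta_s-\theta_s^*)\big)\,\mathrm dt.$$

This matrix is continuous in $\Theta$, and $M(\Theta^*)=M^*$. Choose $r$ small enough for Lemma 2, and such that the balls $B_s=\mathcal B(\theta_s^*,r)$ are disjoint subsets of $\mathcal T$ and the smallest singular value of $M(\Theta)$ is at least $\sigma/2$ on $B_1\times\dots\times B_k$. Take $\kappa$ from Lemma 2 and then $\rho$ from Lemma 3. Set

$$\rho_1=\rho,\qquad\rho_3=3(2+\|Q_V\|_F)/\sigma,\qquad\rho_2=\min\{\rho,\ 1/(2\rho_3)\}.$$

Let $Q$ be the common residual of the solutions. By the three lemmas, $\eta_Q\leqslant1$, with equality at no point outside the balls and, by strict concavity, at no more than one point of each $B_s$. Call this point $\theta_s$, and put $\theta_s=\theta_s^*$ if there is none. Every solution is concentrated on $\{\eta_Q=1\}$, so it has the form $\sum_sC_s\delta_{\theta_s}$, where for now $C_s$ may vanish.

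Since $\varphi(\theta_s)-\varphi(\theta_s^*)=\bar J_s(\theta_s-\theta_s^*)$, equation (5) becomes

$$W-\alpha Q=\sum_s\varphi(\theta_s)(C_s-C_s^*)^\top+\sum_s\bar J_s(\theta_s-\theta_s^*)(C_s^*)^\top=M(\Theta)Z.\tag{8}$$

Here $Z$ stacks the $k$ rows $(C_s-C_s^*)^\top$ above the $k$ blocks $(\theta_s-\theta_s^*)(C_s^*)^\top$. Neither $Q$ nor $\Theta$ depends on the chosen solution, and $M(\Theta)$ is injective. Thus (8) determines $C$, and the solution is unique.

Moreover, $\|Z\|_F^2=\|C-C^*\|_F^2+\sum_sc_s^2\|\theta_s-\theta_s^*\|_2^2$. Using $\|W\|_F\leqslant\alpha$ and $\|Q\|_F\leqslant\|Q_V\|_F+1$, we find

$$\|C-C^*\|_F+c_{\min}\|\Theta-\Theta^*\|_F\leqslant\sqrt2\,\|Z\|_F\leqslant\frac{2\sqrt2}{\sigma}\|W-\alpha Q\|_F\leqslant\rho_3\alpha.$$

This is (2). As $\rho_3\alpha\leqslant c_{\min}/2$, no $C_s$ vanishes.

Finally, the constants were chosen using only the fixed model, the points $\theta_s^*$ and the signs $S_s$. The vector $\varphi(\theta_s^*)$ determines $\theta_s^*$: any point with the same image under $\varphi$ has $\eta_V=1$ and so is a spike, and distinct spikes have distinct images by the rank assumption. The constants therefore have the stated dependence. $\square$

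*Remark 2.* The theorem also holds for noncompact $\mathcal T$, provided that $\varphi$ is bounded and $\eta_V$ is bounded away from $1$ outside every neighbourhood of the spikes. Apart from these two facts, compactness of $\mathcal T$ was used only for existence. To obtain existence, solve the problem on the union of the closed balls $\overline{B_s}$. Lemma 3 on that union, followed by Lemma 2 on $\mathcal T$, shows that for small $\rho$ the residual is feasible on all of $\mathcal T$. The criterion of Lemma 1 then applies.

## 4 An example on the curvature condition

This section justifies Remark 1 and is not used in the proof. We exhibit a non-saturating precertificate which is analytic and has negative second derivative at every spike, but for which support stability fails.

Take $\mathcal T=[-2,2]$, $k=v=3$ and $\beta=1/(1+\sqrt3)$, so that $\lambda_1$ and $\lambda_2$ have a common value $\lambda$. With $e_1,e_2,e_3$ the standard basis of $\mathbb R^3$, let

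$$\varphi(\theta)=(1,\ \sin\theta,\ \cos^2\theta,\ \sin2\theta,\ \theta\sin2\theta,\ \theta^2\sin2\theta)^\top,\qquad\mathbf m^*=e_1\delta_0+e_2\delta_{\pi/2}+e_3\delta_{-\pi/2}.$$

The matrix $M^*$ is block triangular. One diagonal block has columns $(1,0,1)$ and $(1,\pm1,0)$, and the other is a Vandermonde matrix with columns scaled by $\pm2$. So $M^*$ is invertible.

The least norm solution of the first equations in (1) has columns $\lambda\varphi(\theta_s^*)$, and it also satisfies the derivative equations. Hence $Q_V=\lambda\Phi\mathbf m^*$, and

$$g_V(\theta)=(\cos^2\theta,\ \sin\theta,\ -\sin\theta),\qquad\eta_V(\theta)=\cos^4\theta+\sin^2\theta=1-\tfrac14\sin^22\theta.$$

Thus $\eta_V<1$ away from the spikes, and $\eta_V''=-2$ at each of them. On the other hand, $H_1$ is the second derivative at $0$ of $\cos^4\theta+2\sin^2\theta=1+\sin^4\theta$, so $H_1=0$.

**Proposition 1.** *In this example, for every $\alpha\in(0,1/\lambda)$ there are arbitrarily small $W$ such that $(\mathcal P_\alpha(\Phi\mathbf m^*+W))$ has a solution with four spikes.*

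*Proof.* For $\tau\in(0,1)$, put $w(\theta)=\cos^2\theta/(1+\tau^2)\in[0,1]$. Let $Q_\tau$ be the matrix whose last three rows vanish and for which

$$g_{Q_\tau}=(w,\ \tau w+\sin\theta,\ \tau w-\sin\theta).$$

Then $Q_\tau\to Q_V$ as $\tau\to0$. Writing $x=|\sin\theta|$ and using $(1+\tau^2)w=1-x^2$, we get

$$\eta_{Q_\tau}=w^2+(\tau w+x)^2+(\tau w-x)_+^2=1-w(x-\tau)^2+(\tau w-x)_+^2.$$

Since $(\tau w-x)_+\leqslant w|x-\tau|$ and $w\leqslant1$, the matrix $Q_\tau$ is feasible. Also $\eta_{Q_\tau}=1$ at $\pm\pi/2$ and at $t_\pm=\pm\arcsin\tau$. The unit vectors $u_\pm=g_{Q_\tau}(t_\pm)_+$ tend to $e_1$ as $\tau\to0$.

By (3) and (4), the measure

$$\mathbf m_\tau=(1-\alpha\lambda)\big(\tfrac12u_+\delta_{t_+}+\tfrac12u_-\delta_{t_-}+e_2\delta_{\pi/2}+e_3\delta_{-\pi/2}\big)$$

satisfies $D_{Q_\tau}(\mathbf m_\tau)=0$. By Lemma 1, it solves the problem with data $X_\tau=\Phi\mathbf m_\tau+\alpha Q_\tau$. As $\tau\to0$, these data tend to $(1-\alpha\lambda)\Phi\mathbf m^*+\alpha Q_V=\Phi\mathbf m^*$. $\square$

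## 5 Conclusion

Support stability for the sparse-group Beurling-Lasso follows from the residual inequality (6), local concavity of the certificate, and the factorisation (8). The argument needs no implicit function theorem, and it shows that the largest amplitude plays no role in the threshold for $\alpha$. When a coordinate of the precertificate crosses zero at a spike, the result holds with the curvature computed term by term, and it can fail with the ordinary Hessian.

## References

[1] C. Poon and M. Golbabaee. The sparse-group Beurling-Lasso. Preprint, November 2020.

[2] M. Golbabaee and C. Poon. An off-the-grid approach to multi-compartment magnetic resonance fingerprinting. *Inverse Problems*, 38(8):085002, 2022.

[3] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 15(5):1315–1355, 2015.

[4] Q. Denoyelle, V. Duval, and G. Peyré. Support recovery for sparse super-resolution of positive measures. *Journal of Fourier Analysis and Applications*, 23(5):1153–1194, 2017.

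[5] C. Poon, N. Keriven, and G. Peyré. Support localization and the Fisher metric for off-the-grid sparse regularization. In *AISTATS*, PMLR 89, pages 1341–1350, 2019.

[6] M. Carioni and L. Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072, 2023.

[7] M. Carioni and L. Del Grande. Exact sparse representation recovery in signal demixing and group BLASSO. arXiv:2406.09922, 2024.

[8] K. Bredies and H. K. Pikkarainen. Inverse problems in spaces of measures. *ESAIM: Control, Optimisation and Calculus of Variations*, 19(1):190–218, 2013.

[9] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20(5):1411–1421, 2004.

[10] M. Burger, E. Resmerita, and L. He. Error estimation for Bregman iterations and inverse scale space methods in image restoration. *Computing*, 81:109–135, 2007.

[11] M. Grasmair, M. Haltmeier, and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Communications on Pure and Applied Mathematics*, 64(2):161–182, 2011.
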